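\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\ue}{\underline{\varepsilon}}

\title{Equilibrium Selection without Mistakes in a Recency Weighted Sampling Dynamic with a Power-Law Tail}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study convention formation when players best respond to a sample of past interactions, drawn with geometric recency weights to which a power-law tail has been added. The tail alone selects among equilibria. Consider a finite two-player game with an iterated $(p_1,p_2)$-dominant equilibrium or block, $p_1+p_2<1$, and a sufficiently large sample size. If the tail is heavy enough and has small positive mass, and if every strategy has positive frequency in the initial history, then almost surely play lies in that block with limiting frequency one. Nobody makes a mistake and no parameter is sent to a limit. Rare mistakes that depend arbitrarily on the history, within polynomial bounds, leave the selection unchanged. Uniform mistakes of rate $\varepsilon$ produce it from any history on a time scale of order $1/\varepsilon$. For $2\times2$ coordination games we find the exact critical exponent of the tail. In Young's $3\times 3$ example the process selects the pairwise risk dominant equilibrium, which is not the one selected by adaptive play.
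\medskip\\
\textbf{JEL:} C72, C73\\
\textbf{Keywords:} Learning in games, equilibrium selection, recency, power-law memory, iterated $p$-dominance, CURB blocks
\end{abstract}

\tableofcontents

\section{Introduction}

People who face an unfamiliar transaction look for precedents. A first-time tenant asks how some other leases were settled, and her own lease then becomes a precedent for others. Most of the cases she hears about are recent, but now and then one is very old. This paper shows that the very old cases can decide which convention a society ends up with.

In the model of \citet{Young}, each generation best responds to a sample from a finite record of past play. Every strict equilibrium is then self-perpetuating, and selection comes from rare mistakes. This source of selection has two well-known weaknesses. A transition requires many mistakes in a short time, so waiting times are very long \citep{E93}. Moreover, the prediction can be reversed by letting the rate of mistakes depend on the state \citep{BL}.

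\citet{AK} replace the finite record by an infinite one, sampled with replacement and with geometrically decreasing weights. They show that their Recency Weighted Sampler (RWS) concentrates on minimal CURB (closed under rational behavior) blocks as mistakes become rare, and that it accommodates mixed conventions. They leave open which blocks survive, and suggest that radius and coradius arguments will provide the answer. There is an obstacle. A single deviant play can be drawn repeatedly, so one mistake may overturn a convention regardless of its radius. In a $2\times 2$ coordination game, the RWS with uniform mistakes indeed keeps returning to the risk dominated convention for a non-vanishing share of the time (Theorem~\ref{thm:sharp}).

We show that the situation changes completely if a small fraction $\eta$ of the observations is drawn with power-law weights, so that a precedent of age at least $j$ turns up with probability of order $j^{-\theta}$. Suppose that $r$ favorable observations suffice to make some player adopt a convention, while every player needs more than $r$ unfavorable ones to abandon it. If $r\theta<1$, $\eta>0$ is small, and the convention is represented in the initial history, then it takes over with probability one, without any mistakes. The argument can be iterated along a chain of blocks. It thereby selects every iterated $(p_1,p_2)$-dominant equilibrium with $p_1+p_2<1$, once the sample size is large enough and $\theta$ and $\eta$ are small enough.

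The difficulty is that old precedents work in both directions. When $\theta$ is small, the selected convention is itself abandoned infinitely often, and each lapse leaves precedents that provoke further lapses. The process has no finite-dimensional state and there is no small parameter to expand in. Our main tool is a combinatorial inequality, valid for every sequence of plays, which bounds the total pressure to leave the convention by a small multiple of the total pressure to return to it.

\subsection{Related Literature}

Stochastic stability goes back, in the form relevant here, to \citet{KMR} and \citet{Young}; the radius and coradius are due to \citet{E00}. The notion of $p$-dominance comes from \citet{MRS} and \citet{KM}. Its set-valued and iterated versions were developed by \citet{T06} and \citet{OT}, in connection with robustness to incomplete information and perfect foresight dynamics. \citet{DST} show that adaptive learning with vanishing mistakes selects inside the minimal $p$-best response set when $p$ is low enough. For adaptive play this cannot be iterated, as Young's example in Section~\ref{sec:examples} shows.

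The closest results on selection without mistakes are those of \citet{S01} and \citet{OST}, for deterministic population dynamics in which agents sample current play. When all samples have size $k$, the latter paper obtains almost global convergence to an iterated $1/k$-dominant equilibrium. This is essentially our case $r=1$, in which one observation is enough to tip a player; with random sample sizes, their condition asks for enough small samples. We let $r$ be as large as $k/2$, so that large samples are compatible with the full range $p_1+p_2<1$.

Fast selection has been obtained from local interaction \citep{E93} and from noise that does not vanish \citep{KY13}. Robustness to state-dependent mistakes has been obtained from contagion in large networks \citep{LSV}. \citet{KLU} find that sufficiently slow Bayesian learning about a fundamental leads to risk dominant play. When the whole of a growing history is sampled uniformly, different conventions can become locked in \citep{KY95}. We are not aware of an earlier result in which the tail of a fixed memory distribution gives almost sure selection.

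A divergent series that separates selection from lock-in is familiar from simulated annealing \citep{Hajek} and from evolutionary models with declining noise \citep{Robles,SP}. There the noise schedule is exogenous, whereas here it is generated by past play. Copying a single observation with a power-law lag is studied by \citet{HS}. For the general theory of processes with unbounded memory, see \citet{GT}.

\subsection{Summary and Outline}

Section~\ref{sec:model} defines the process and the dominance condition. Section~\ref{sec:main} states four results: almost sure selection without mistakes, the behavior inside a selected mixed block, robustness to mistakes, and sharpness of the exponent. Section~\ref{sec:concl} discusses their limits. The central estimate is proved in Appendix~\ref{app:window}, and the theorems are derived from it in Appendix~\ref{app:proofs}.

\section{The Recency Weighted Sampler with a Tail}
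\label{sec:model}

Fix a two-player game with finite strategy sets $S_1,S_2$, and let $S=S_1\times S_2$. A \emph{block} is a nonempty product set $A=A_1\times A_2\subset S$. The profile played at date $t$ is $s(t)=(s_1(t),s_2(t))$. An initial history $(s(t))_{t<0}$ is given. We call it \emph{diffuse} if
\[
\liminf_{N\to\infty}\frac1N\,\big|\{1\le u\le N: s_i(-u)=\sigma\}\big|>0,\qquad \sigma\in S_i,\ i=1,2 .
\]

\subsection{Sampling and Choice}

Let $\beta\in(0,1)$, $\theta>0$ and $\eta\in[0,1]$. A \emph{lag} is a random positive integer that is at least $j$ with probability
\begin{equation}\label{eq:T}
T(j)=(1-\eta)\beta^{j-1}+\eta\, j^{-\theta}.
\end{equation}
The weights $w_j=T(j)-T(j+1)$ are positive and decreasing. The case $\eta=0$ is the RWS, and $\eta=1$ is a pure power law.

At each date $t\ge0$, two new players each draw $k$ lags, independently of one another and of the past. For each of her lags $j$, player $i$ observes $s_{-i}(t-j)$. Given the past and the lags, the two players choose independently. Each plays a best reply to the empirical distribution of her sample with probability at least $1-\varepsilon$, where $\varepsilon\in[0,1/2]$. Any other choice is a \emph{mistake}. Subject to this bound, tie-breaking and mistakes may depend in any way on the date, the past and the lags. We write $\ue\ge0$ for a lower bound on the conditional probability of every pure strategy. Uniform mistakes and logit responses to the sample are both covered.

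The $\sigma$-field generated by the lags and plays up to date $t$ is denoted by $\FF_t$. The share of the first $N$ periods spent outside a block $A$ is
\[
\Phi_N(A)=\frac1N\,\big|\{0\le t<N: s(t)\notin A\}\big| .
\]

\subsection{Iterated Dominance}

\begin{definition}\label{def:dom}
Let $r_1,r_2$ be positive integers with $r_1+r_2\le k$. A block $A$ is \emph{iteratively $(r_1,r_2)$-dominant} if there are blocks
\[
S=A^0\supset A^1\supset\dots\supset A^m=A
\]
with the following property for $l=1,\dots,m$ and $i=1,2$. If all $k$ observations of player $i$ lie in $A^{l-1}_{-i}$, and at least $r_i$ of them lie in $A^l_{-i}$, then all her best replies lie in $A^l_i$. We set
\[
r=\min\{r_1,r_2\},\qquad R=k+1-\max\{r_1,r_2\}.
\]
\end{definition}

Within $A^{l-1}$, it takes $r$ observations to draw one of the players into $A^l$, and at least $R$ to draw anybody out of it. The condition $r_1+r_2\le k$ says exactly that $R>r$.

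Definition~\ref{def:dom} is the finite-sample form of \emph{iterated $(p_1,p_2)$-dominance}. By this we mean that all best replies of player $i$ lie in $A^l_i$ whenever her belief is supported on $A^{l-1}_{-i}$ and gives probability more than $p_i$ to $A^l_{-i}$. If $p_1+p_2<1$ and $k\ge 2/(1-p_1-p_2)$, such a block satisfies Definition~\ref{def:dom} with $r_i=\lfloor p_ik\rfloor+1$. A strictly risk dominant equilibrium of a $2\times2$ coordination game is an example with $m=1$.

\subsection{Two Examples}
\label{sec:examples}

\begin{table}[ht]
\centering
\begin{tabular}{c|c|c|c|}
\multicolumn{1}{c}{}&\multicolumn{1}{c}{\textbf1}&\multicolumn{1}{c}{\textbf2}&\multicolumn{1}{c}{\textbf3}\\ \cline{2-4}
\textbf1&$6,6$&$0,5$&$0,0$\\ \cline{2-4}
\textbf2&$5,0$&$7,7$&$5,5$\\ \cline{2-4}
\textbf3&$0,0$&$5,5$&$8,8$\\ \cline{2-4}
\end{tabular}
\qquad
\begin{tabular}{c|c|c|c|}
\multicolumn{1}{c}{}&\multicolumn{1}{c}{\textbf1}&\multicolumn{1}{c}{\textbf2}&\multicolumn{1}{c}{\textbf3}\\ \cline{2-4}
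\textbf1&$4,2$&$2,4$&$2,0$\\ \cline{2-4}
\textbf2&$2,4$&$4,2$&$2,0$\\ \cline{2-4}
\textbf3&$0,2$&$0,2$&$3,3$\\ \cline{2-4}
\end{tabular}
\caption{Left: Young's example. Right: a Matching Pennies block competing with a strict equilibrium.}
\label{tab:ex}
\end{table}

\citet{Young} used the left game in Table~\ref{tab:ex} to separate stochastic stability from risk dominance. The equilibrium $(\mathbf3,\mathbf3)$ risk dominates each of the other two, and yet adaptive play with large samples selects $(\mathbf2,\mathbf2)$. Strategy $\mathbf1$ is not a best reply when $\{\mathbf2,\mathbf3\}$ has probability above $1/6$. Within $\{\mathbf2,\mathbf3\}$, strategy $\mathbf3$ is the only best reply when it has probability above $2/5$. Hence $(\mathbf3,\mathbf3)$ is iterated $(2/5,2/5)$-dominant, and our results apply to it.

The right game has two minimal CURB blocks, the strict equilibrium $(\mathbf3,\mathbf3)$ and the block $\{\mathbf1,\mathbf2\}^2$, which contains no pure equilibrium. Against a belief with probability $x$ on $\mathbf3$, strategy $\mathbf3$ earns $3x$ and the better of the other two earns at least $3-x$. So $\{\mathbf1,\mathbf2\}^2$ is $(1/4,1/4)$-dominant. Here our results select a mixed convention over a strict equilibrium.

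\section{Main Results}
\label{sec:main}

The selection theorems use the following hypothesis on the tail.

\medskip
\noindent\textbf{(H)}\quad \emph{$\eta>0$, $r\theta<1$, and either $\eta\le\eta_0$ or $R\theta>1$.}
\medskip

\noindent
Here $\eta_0=\eta_0(k,\beta,\theta)>0$ is the constant of Lemma~\ref{lem:L}. It does not depend on the game. Since $r\le k/2$, any $\theta<2/k$ and $0<\eta\le\eta_0$ satisfy (H) in all games at once. The second alternative in (H) puts no upper bound on $\eta$, and so includes pure power laws with $1/R<\theta<1/r$.

\subsection{Selection without Mistakes}

\begin{theorem}\label{thm:main}
Let $A$ be iteratively $(r_1,r_2)$-dominant and assume \textup{(H)}. Let $\varepsilon=0$ and let the initial history be diffuse. Then, almost surely,
\[
\Phi_N(A)=O\big(N^{-\theta(1-\delta)}\big)\qquad\text{for every }\delta\in(0,1).
\]
In particular, play lies in $A$ with limiting frequency one.
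\end{theorem}

Some condition on the initial history is needed, because a strict equilibrium that has always been played is never left when $\varepsilon=0$. If several blocks satisfy the assumptions, then their intersection has limiting frequency one.

To see why the theorem holds, take $m=1$ and consider a lapse from $A$ that has lasted $x$ periods. During it, samples with $r$ observations from $A$ have appeared about $\eta^rx^{1-r\theta}$ times, and each had a fair chance of restoring $A$. After it, the precedents it created will provoke about $\eta^R\sum_{j\le x}j^{-R\theta}$ new lapses, which is far fewer. Lapses can, however, be nested inside each other and cluster on all time scales. Lemma~\ref{lem:pair} shows that the comparison survives every such arrangement. Since departures and returns alternate, a window with many periods outside $A$ is then extremely unlikely. This estimate is strong enough to be iterated, with the lapses from $A^{l-1}$ treated as noise at level $l$.

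\subsection{Behavior Inside the Selected Block}

Suppose that $A$ is a $2\times2$ block, that the game restricted to $A$ has no pure equilibrium, and that no sample from $A$ leaves a player indifferent between her two strategies in $A$. Label one strategy in each $A_i$ as the first. Let $F_i(x)$ be the probability that player $i$ replies with her first strategy when her $k$ observations lie in $A_{-i}$ and each is the opponent's first strategy with probability $x$. The equations $x_1=F_1(x_2)$, $x_2=F_2(x_1)$ have a unique solution $x^*$. This is the approximate mixed equilibrium of \citet{AK}, without mistakes. Let
\[
x_i(t)=(1-\beta)\sum_{j\ge1}\beta^{j-1}\,\ind\{s_i(t-j)\text{ is the first strategy in }A_i\}.
\]

\begin{theorem}\label{thm:mixed}
For such a block, under the assumptions of Theorem~\ref{thm:main}, almost surely
\[
\limsup_{N\to\infty}\frac1N\sum_{t<N}\|x(t)-x^*\|^2\le C\,(1-\beta+\eta),
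\]
where $C$ depends only on the game and on $k$.
\end{theorem}

For $\beta$ near one and $\eta$ small, the process thus both chooses the block and stays, most of the time, near the mixed convention inside it.

\subsection{Robustness to Mistakes}

\begin{theorem}\label{thm:noise}
Let $A$ be iteratively $(r_1,r_2)$-dominant and assume \textup{(H)}. Fix $\delta\in(0,1)$ and $M\ge1$. There is a constant $C$ such that, for every $\varepsilon\in(0,1/2]$, every choice rule with $\ue\ge\varepsilon^M$, every initial history and every $N\ge1$,
\[
\EE\,\Phi_N(A)\le C\Big(\varepsilon^{1-\delta}+N^{-\theta(1-\delta)}+\frac1{\ue\,N}\Big).
\]
\end{theorem}

Letting $N\to\infty$ shows that the long-run share of $A$ tends to one as $\varepsilon\to0$. This remains true if mistakes toward $A$ have probability $\varepsilon^M$ and mistakes away from it have probability $\varepsilon$. So the polynomial distortions with which \citet{BL} reverse predictions have no effect here. With uniform mistakes $\ue$ is proportional to $\varepsilon$, and the bound is small as soon as $\varepsilon$ is small and $N$ is large compared with $1/\varepsilon$. The exponent in this time scale does not grow with $k$. It cannot be improved, because a process started in another strict equilibrium has to wait for its first mistake.

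\subsection{The Critical Exponent}

Consider a $2\times2$ game with strict equilibria $a=(a_1,a_2)$ and $b=(b_1,b_2)$, where $a_i\ne b_i$, in which no sample produces a tie. Let $r_i$ be the least number of observations of $a_{-i}$ that makes $a_i$ the best reply. Assume that $r_1+r_2\le k$, as is the case for large $k$ when $a$ is strictly risk dominant. Define $r$ and $R$ as before.

\begin{theorem}\label{thm:sharp}
In such a game the following hold.
\begin{enumerate}
\item[(i)] Let $\eta>0$ and $r\theta\le1<R\theta$. If $\varepsilon=0$ and the initial history is diffuse, then almost surely $a$ is played from some date on.
\item[(ii)] Let $\eta=0$ or $r\theta>1$. If $\varepsilon=0$ and the initial history is diffuse, then each of $a$ and $b$ is played forever with positive probability.
\item[(iii)] Let $\eta=0$ or $r\theta>1$. Suppose that a player errs with probability $\varepsilon>0$ when her best reply is $a_i$, and with probability $\varepsilon'$ when it is $b_i$. There are constants $c,C>0$, independent of $\varepsilon$, such that $\limsup_N\EE\,\Phi_N(\{b\})$ is at most $1-c$ if $\varepsilon'=\varepsilon$, and at most $C\varepsilon$ if $\varepsilon'=\varepsilon^2$.
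\end{enumerate}
\end{theorem}

Together with Theorem~\ref{thm:main} this gives a dichotomy. For every sufficiently small $\eta>0$, mistake-free play from a diffuse history selects $a$ almost surely \emph{if and only if} $\theta\le1/r$. Above the critical value, uniform mistakes do not select either, and distorted mistakes can select $b$.

\section{Conclusions and Outlook}
\label{sec:concl}

An arbitrarily small change in the weights of the RWS, provided that it has a heavy enough tail, turns it into a selection device. The device needs no mistakes, tolerates polynomially distorted ones, and follows iterated $p$-dominance even where counting mistakes in a finite record gives a different answer.

The results have clear limits. They say nothing about selection within a block that cannot be reduced further by Definition~\ref{def:dom}. When $\theta\le1/R$ we need $\eta$ to be small, and we do not know whether this is necessary. The admissible exponents shrink as the sample grows, which by Theorem~\ref{thm:sharp} is unavoidable. The constants are far from optimized and may be very large. A natural next question is what power-law memory selects in bargaining games, where iterated dominance has little force.

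\appendix

\section{The Basic Estimate}
\label{app:window}

Throughout this appendix we assume (H), so that $\theta<1$, and we fix a chain as in Definition~\ref{def:dom}. We number the players so that $r=r_1\le r_2$. Intervals are intervals of integers. Unless stated otherwise, the positive constants $c,C$ may depend on the game, the chain, $k,\beta,\theta,\eta$, and later on $\delta$ and $M$. They do not depend on $\varepsilon$, the choice rule, the dates or the history.

\subsection{Preliminaries}

Let $B_l=\{t\in\mathbb Z:s(t)\notin A^l\}$ and $G_l=\mathbb Z\setminus B_l$. Thus $B_0=\emptyset$. For $U\subset\mathbb Z$, the probability that one draw at date $t$ hits $U$ is
\[
y_U(t)=\sum_{j\ge1}w_j\,\ind\{t-j\in U\}.
\]
For $\theta\le1$ we have $w_j\ge\eta\theta(j+1)^{-1-\theta}\ge\frac{\eta\theta}4j^{-1-\theta}$. Since the weights decrease,
\begin{equation}\label{eq:half}
y_U(u+1)\ge\frac{\eta\theta}8\,\ell^{-\theta}\quad\text{if at least half of }(u-\ell,u]\text{ lies in }U .
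\end{equation}

The smallest of $R$ independent lags equals $j$ with probability $\omega_j=T(j)^R-T(j+1)^R$. If $R$ draws all hit $U$, then so does the most recent one. Hence
\begin{equation}\label{eq:lin}
y_U(t)^R\le\sum_{j\ge1}\omega_j\,\ind\{t-j\in U\}.
\end{equation}
Because $T(j)\le Cj^{-\theta}$, $R>r$ and $r\theta<1$, we have, for integers $x\to\infty$,
\begin{equation}\label{eq:D}
\sum_{j\ge1}\omega_j\min\{j,x\}=\sum_{j=1}^xT(j)^R=o\big(x^{1-r\theta}\big).
\end{equation}

We also use a standard pair of deviation bounds. Let $E_1,\dots,E_n$ be events adapted to a filtration, and let $\pi_j$ be the conditional probability of $E_j$ given the preceding $\sigma$-field. The exponentials of the partial sums of $\ind_{E_j}-2\pi_j$, and of $\pi_j/2-\ind_{E_j}$, are supermartingales. By Markov's inequality, each of the inequalities
\begin{equation}\label{eq:mart}
\sum_j\ind_{E_j}\le2\sum_j\pi_j+\xi,\qquad\sum_j\ind_{E_j}\ge\frac12\sum_j\pi_j-\xi
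\end{equation}
fails with probability at most $e^{-\xi}$.

\subsection{A Pairing Inequality}

The following lemma is deterministic. Its proof is a version of the usual matching of parentheses.

\begin{lemma}\label{lem:pair}
Let $I$ be a finite interval and $U\subset I$. For $u\in U$, let $\rho(u)$ be the least $\ell\ge1$ such that $(u-\ell,u]\subset I$ and at most half of this interval lies in $U$, with $\rho(u)=\infty$ if there is none. Then, for every $d\ge1$,
\[
\big|\{u\in U:u+d\notin U\}\big|\le2\,\big|\{u\in U:\rho(u)\le2d\}\big|+\min\{d,|U|\}.
\]
\end{lemma}

\begin{proof}
Since $U$ is finite, the left side equals $|\{u\in U:u-d\notin U\}|$. At most $\min\{d,|U|\}$ of these points have $u-d\notin I$. The others give disjoint pairs $(u-d,u)$ with $u-d\in I\setminus U$ and $u\in U$. Each pair lies in one of the intervals $W_i=I\cap[id,(i+2)d)$, $i\in\mathbb Z$, and each point of $I$ lies in two of them. It is therefore enough to show that the number of pairs in $W=W_i$ is at most $|\{u\in U\cap W:\rho(u)\le2d\}|$.

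Run a walk through $W$ from left to right. It starts at $0$, steps up at points of $U$ and steps down at all other points. Call $u\in U\cap W$ a \emph{record} if the walk reaches a strict new maximum at $u$, and \emph{ordinary} otherwise. If $u$ is ordinary, some interval $(u',u]\subset W$ contains at least as many down-steps as up-steps, so $\rho(u)\le2d$.

If there is no record, every pair ends at an ordinary point and we are done. Otherwise let $u^*$ be the last record. The number of records equals the height at $u^*$. Hence, up to $u^*$, there are exactly as many ordinary points as down-steps. Each pair that ends at or before $u^*$ starts at its own down-step, and each pair that ends later ends at an ordinary point. So there are at most as many pairs as ordinary points.
\end{proof}

\subsection{Accidents and Attempts}

Fix a level $l\in\{1,\dots,m\}$, and write $B=B_l$ and $G=G_l$. An \emph{accident} occurs at date $t$ if some player makes a mistake or draws a date in $B_{l-1}$. A \emph{challenge} occurs at $t$ if at least $R$ of some player's draws hit $B$. With $K=2^{k+1}$, union bounds give
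\begin{equation}\label{eq:haz}
\begin{aligned}
\PP(\text{accident at }t\mid\FF_{t-1})&\le2\varepsilon+2k\,y_{B_{l-1}}(t),\\
\PP(\text{challenge at }t\mid\FF_{t-1})&\le K\,y_B(t)^R .
\end{aligned}
\end{equation}
If neither occurs, each player has all her observations in $A^{l-1}$ and at least $k-R+1=r_2$ of them in $A^l$. In that case $t\in G$.

Let $L\ge1$ be an integer. We say that an \emph{attempt follows date $u$} if the lags satisfy these four conditions:
\begin{enumerate}
\item at $u+1$, the first $r$ draws of player 1 hit $G$;
\item at $u+2$, all lags of player 2 equal $1$;
\item at $u+3$, all lags of player 1 equal $1$ and all lags of player 2 equal $2$;
\item at $u+3+j$, for $j=1,\dots,L-1$, each player has fewer than $R$ lags larger than $j$.
\end{enumerate}
Suppose that an attempt follows $u$ and that there is no accident in $[u+1,u+L+2]$. Then $s_1(u+1)\in A_1^l$, next $s_2(u+2)\in A^l_2$, next $u+3\in G$, and by induction
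\begin{equation}\label{eq:run}
[u+3,\,u+L+2]\subset G .
\end{equation}
Given $\FF_u$, an attempt follows $u$ with probability $\kappa(L)\,y_G(u+1)^r$, where
\[
\kappa(L)=w_1^{2k}w_2^k\prod_{j=1}^{L-1}q_j^2,\qquad q_j=\PP\big(\mathrm{Bin}(k,T(j+1))<R\big).
\]
Put $C_1=2^{k+2}(8/\theta)^k$. The next lemma is the only place where the last part of (H) is used.

\begin{lemma}\label{lem:L}
There is $\eta_0(k,\beta,\theta)>0$ such that, if $0<\eta\le\eta_0$, or if $\eta>0$ and $R\theta>1$, then some $L$ satisfies
\begin{equation}\label{eq:L}
T(j)\le2\eta j^{-\theta}\ \text{ for all }j\ge L,\qquad 24KC_1\,\eta L^{-\theta}\le\kappa(L).
\end{equation}
\end{lemma}

\begin{proof}
Let $R\theta>1$. Then $q_j>0$, and $1-q_j\le2^kT(j+1)^R$ is summable. So $\kappa(L)$ is bounded away from zero, and every large $L$ works.

For the other case take $L=\lceil\eta^{-1/2}\rceil$. If $\eta$ is small, then $\beta^{j-1}\le j^{-2-\theta}\le\eta j^{-\theta}$ for all $j\ge L$, which gives the first condition. Since $1-T(j+1)\ge w_1$,
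\[
q_j\ge(1-T(j+1))^k\ge\exp\big(-kT(j+1)/w_1\big).
\]
Moreover $\sum_{j\le L}T(j)\le(1-\beta)^{-1}+2$, and $w_1,w_2$ are bounded below uniformly in $\eta$. Hence $\kappa(L)$ is bounded below by a positive number that depends only on $k,\beta,\theta$. The second condition follows for small $\eta$.
\end{proof}

From now on $L$ is fixed as in \eqref{eq:L}, and $\kappa=\kappa(L)$.

\subsection{The Window Estimate}

\begin{lemma}\label{lem:window}
Let $I$ be a deterministic finite interval of dates that are still to be played, and let $\xi\ge1$. Define
\begin{align*}
H&=\sum_{u\in B\cap I}y_G(u+1)^r,\\
Z&=\varepsilon|I|+\sum_{j\ge1}w_j\,|B_{l-1}\cap(I-j)|,\\
\Lambda&=\sum_{j\ge1}\omega_j\Big(\min\{j,|B\cap I|\}+\min\{j,|B\cap(I-j)|\}\Big).
\end{align*}
Whatever the preceding history, $H\le C(\xi+Z+\Lambda)$ with probability at least $1-Ce^{-\xi}$.
\end{lemma}

\begin{proof}
Let $N_{\rm att}$ count the dates $u\in B\cap I$ with $u+L+2\in I$ that are followed by an attempt. Let $N_{\rm acc}$ count the accidents in $I$. Let $J$ be the set of $t\in I$ with $[t-L,t-1]\subset G$, and let $N_{\rm ch}$ count the challenges at dates in $J$.

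\medskip\noindent\textit{Step 1. Returns and departures alternate.}
An accident falls within the span $[u+1,u+L+2]$ of at most $L+2$ attempts. So at least $N_{\rm att}-(L+2)N_{\rm acc}$ of the counted attempts satisfy \eqref{eq:run}. Since $u\in B$, each of these yields a maximal run of $G$-dates, of length at least $L$, that begins at $u+1$, $u+2$ or $u+3$. A given run arises from at most three values of $u$. All these runs, except possibly one, are terminated by a date in $B\cap J$, and at that date there is an accident or a challenge. Therefore
\begin{equation}\label{eq:flux}
N_{\rm att}\le3N_{\rm ch}+(L+5)N_{\rm acc}+3 .
\end{equation}

\medskip\noindent\textit{Step 2. The counts are controlled by their conditional probabilities.}
The event that $u\in B$ and an attempt follows $u$ belongs to $\FF_{u+L+2}$. Apply the second bound in \eqref{eq:mart} separately to each residue class of $u$ modulo $L+2$. The last $L+2$ dates of $I$ contribute at most $L+2$ to $H$. Apply the first bound in \eqref{eq:mart} to accidents and to challenges, using \eqref{eq:haz} and the fact that $\{t\in J\}\in\FF_{t-1}$. Outside an event of probability $(L+4)e^{-\xi}$, we obtain
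\begin{equation}\label{eq:counts}
\begin{aligned}
N_{\rm att}&\ge\tfrac\kappa2(H-L-2)-(L+2)\xi,\\
N_{\rm acc}&\le4kZ+\xi,\\
N_{\rm ch}&\le2K\sum_{t\in J}y_B(t)^R+\xi .
\end{aligned}
\end{equation}

\medskip\noindent\textit{Step 3. The pressure to depart is small on every path.}
We claim that
\begin{equation}\label{eq:pathwise}
\sum_{t\in J}y_B(t)^R\le C_1\eta L^{-\theta}H+\Lambda .
\end{equation}
By \eqref{eq:lin}, the left side is at most $\sum_j\omega_j|\{t\in J:t-j\in B\}|$. The dates $t$ with $t-j<\min I$ number at most $\min\{j,|B\cap(I-j)|\}$, which is accounted for by the second term in $\Lambda$.

For the remaining dates, $u=t-j$ lies in $U=B\cap I$. Since $t\in J$, the number $d=j-1$ satisfies $d\ge L$, and $u+d=t-1\notin U$. By Lemma~\ref{lem:pair}, these dates contribute at most
\[
2\sum_{d\ge L}\omega_{d+1}\,\big|\{u\in U:\rho(u)\le2d\}\big|+\sum_{d\ge L}\omega_{d+1}\min\{d,|U|\}.
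\]
The second sum is accounted for by the first term in $\Lambda$. In the first sum, a point $u$ with $\rho=\rho(u)<\infty$ contributes at most $2T(h)^R$, where $h=\max\{L,\lceil\rho/2\rceil\}$. Using \eqref{eq:L}, $R\ge r+1$ and $r\theta<1$, and finally \eqref{eq:half}, we get
\[
2T(h)^R\le2^{R+1}\big(\eta h^{-\theta}\big)^R\le2^{R+2}\,\eta L^{-\theta}\big(\eta\rho^{-\theta}\big)^r\le C_1\eta L^{-\theta}\,y_G(u+1)^r .
\]
Summing over $u\in U$ proves \eqref{eq:pathwise}.

\medskip\noindent\textit{Step 4. Conclusion.}
Inserting \eqref{eq:counts} and \eqref{eq:pathwise} in \eqref{eq:flux} gives
\[
\tfrac\kappa2H\le6KC_1\eta L^{-\theta}H+C(\xi+Z+\Lambda).
\]
By \eqref{eq:L}, the coefficient of $H$ on the right is at most $\kappa/4$. The lemma follows.
\end{proof}

\section{Proofs of the Theorems}
\label{app:proofs}

We keep the notation and conventions of Appendix~\ref{app:window}.

\subsection{A Long Run Sustains Itself}

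Fix $\delta\in(0,1)$. Define exponents $0<\gamma_0<\dots<\gamma_m$ by
\[
\gamma_m=\delta,\qquad\gamma_{l-1}=\tfrac12(1-r\theta)\,\gamma_l .
\]
Let $n(t)=\lfloor\min\{t^\theta,1/\varepsilon\}\rfloor$, where $1/0=\infty$. Call a date $t\ge1$ \emph{regular} if
\[
\big|B_l\cap(t-n(t),t]\big|\le n(t)^{\gamma_l}\qquad\text{for }l=1,\dots,m,
\]
and let $\tau$ be the first date $t\ge1$ that is not regular.

\begin{proposition}\label{prop:persist}
Assume \textup{(H)}. There are $t_0$, $\varepsilon_0>0$ and $C$ with the following property. Let $0\le\varepsilon\le\varepsilon_0$, and condition on any history up to date $t_0$ in which $s(0),\dots,s(t_0)\in A$. Then, for all $N\ge1$,
\begin{equation}\label{eq:tau}
\PP(\tau\le N)\le\tfrac14+CN\exp\big(-\lfloor1/\varepsilon\rfloor^{\gamma_0}\big),
\end{equation}
where the last term is zero if $\varepsilon=0$. Moreover, for every finite $t\le\tau$,
\begin{equation}\label{eq:count}
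\big|B_m\cap[0,t]\big|\le C\big(t^{1-\theta(1-\delta)}+t\,\varepsilon^{1-\delta}\big).
\end{equation}
\end{proposition}

\begin{proof}
The dates $1,\dots,t_0$ are regular, so $\tau>t_0$. Fix $t>t_0$, and write $n=n(t)$ and $x_l=n^{\gamma_l}$. By taking $t_0$ large and $\varepsilon_0$ small, we may assume that $n$ is as large as we wish, that $n\le t/4$, and that $\lceil8x_m\rceil\le n$.

\medskip\noindent\textit{Step 1. Sparseness before $\tau$.}
Suppose that $t\le\tau$. Every date $u\in[t/2,t-1]$ is regular, and $n/3\le n(u)\le n$. Hence an interval in $[t/2,t-1]$ of length at most $n$ is covered by three of the windows $(u-n(u),u]$ with $u$ in that range. Allowing also for the date $t$, we obtain, for $l=0,\dots,m$,
\begin{equation}\label{eq:sparse}
|B_l\cap W|\le4x_l\quad\text{for every interval }W\subset[t/2,t]\text{ with }|W|\le n .
\end{equation}
In particular,
\[
|B_m\cap[t/2,t]|\le4t\,n^{\delta-1}\le C\big(t^{1-\theta(1-\delta)}+t\varepsilon^{1-\delta}\big).
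\]
Summing over dyadic intervals gives \eqref{eq:count}.

\medskip\noindent\textit{Step 2. At $\tau$, the quantity $H$ is large.}
Let $I=(t-n,t]\cap(t_0,\infty)$, and suppose that $\tau=t$. There are no $B_l$-dates in $[0,t_0]$, so $|B_l\cap I|>x_l$ for some $l\ge1$. Consider the quantities $H,Z,\Lambda$ of Lemma~\ref{lem:window} at that level. Put $\ell=\lceil8x_l\rceil$. For $u\in I$, the interval $(u-\ell,u]$ lies in $[t/2,t]$, so by \eqref{eq:sparse} at least half of it lies in $G_l$. Thus \eqref{eq:half} gives
\[
H\ge c\,x_l^{1-r\theta}=c\,x_{l-1}^2 .
\]

\medskip\noindent\textit{Step 3. At $\tau$, the quantities $Z$ and $\Lambda$ are small.}
For $0\le j\le t/4$, the bound \eqref{eq:sparse} applies to $I-j$. For $j>t/4$ we use only $|I-j|\le n$. These large lags have total weight at most $Ct^{-\theta}\le C/n$, under both $(w_j)$ and $(\omega_j)$. Since $n\varepsilon\le1$, and by \eqref{eq:D},
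\[
Z\le4x_{l-1}+C,\qquad\Lambda\le2\sum_{j\le4x_l}T(j)^R+C=o\big(x_l^{1-r\theta}\big)=o\big(x_{l-1}^2\big),
\]
where the $o(\cdot)$ terms are deterministic and refer to $n\to\infty$.

\medskip\noindent\textit{Step 4. Conclusion.}
Take $\xi=n^{\gamma_0}$, so that $\xi\le x_{l-1}$. For large $n$, Steps 2 and 3 are incompatible with the inequality of Lemma~\ref{lem:window}. So $\{\tau=t\}$ is contained in the union of the $m$ exceptional events of that lemma, and
\[
\PP(\tau=t)\le Ce^{-n^{\gamma_0}}\le C\exp\big(-\lfloor t^\theta\rfloor^{\gamma_0}\big)+C\exp\big(-\lfloor1/\varepsilon\rfloor^{\gamma_0}\big).
\]
The constant $C$ does not depend on $t_0$, and the first term is summable in $t$. Enlarging $t_0$ makes its sum over $t>t_0$ at most $1/4$, which proves \eqref{eq:tau}.
\end{proof}

A single play can start such a run. Suppose that $s_1(u)\in A_1^l$. Consider the event that player 2 draws only the lag $1$ at date $u+1$, that players 1 and 2 draw only the lags $1$ and $2$, respectively, at date $u+2$, that all lags equal $1$ at the next $t_0$ dates, and that nobody errs. Each of these samples lies entirely in $A^l$. Hence there is a constant $\pi_0>0$, depending on $t_0$ but not on $\varepsilon\le1/2$, such that
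\begin{equation}\label{eq:ignite}
\PP\big([u+2,u+2+t_0]\subset G_l\mid\FF_u\big)\ge\pi_0\quad\text{on }\{s_1(u)\in A^l_1\}.
\end{equation}

\subsection{Proof of Theorem~\ref{thm:main}}

It suffices to treat one $\delta$ at a time, since countably many values are enough. Let $\mathcal E_l$ be the event that $|B_l\cap[0,t]|=O(t^{1-\theta(1-\delta)})$ as $t\to\infty$. We prove by induction that $\PP(\mathcal E_l)=1$. This is trivial for $l=0$. Let $l\ge1$ and assume that $\PP(\mathcal E_{l-1})=1$.

The initial history is diffuse. So, for large $t$, a draw of player 1 at date $t$ hits an initial date at which player 2 played in $A_2$ with probability at least $c\,t\,w_{2t}\ge c't^{-\theta}$, where $c,c'$ may depend on that history. Suppose that her first $r$ draws do so, that her other lags equal $1$, and that $t-1\in G_{l-1}$. Then she plays in $A_1^l$. Consequently, for large $t$ and some $c''>0$,
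\begin{equation}\label{eq:seed}
\PP\big(s_1(t)\in A_1^l\mid\FF_{t-1}\big)\ge c''\,t^{-r\theta}\,\ind\{t-1\in G_{l-1}\}.
\end{equation}
On $\mathcal E_{l-1}$ the set $G_{l-1}$ has density one among the positive dates, so the right side has infinite sum. By the conditional Borel--Cantelli lemma \citep[Section 12.15]{Williams}, almost surely $s_1(t)\in A^l_1$ infinitely often.

The block $A^l$ is itself iteratively $(r_1,r_2)$-dominant. Apply Proposition~\ref{prop:persist} to it, with $\varepsilon=0$ and with the clock restarted at $u+2$. Together with \eqref{eq:ignite}, this gives
\[
\PP(\mathcal E_l\mid\FF_u)\ge\tfrac34\pi_0\quad\text{on }\{s_1(u)\in A_1^l\}.
\]
By L\'evy's zero--one law \citep[Section 14.2]{Williams}, the left side converges almost surely to the indicator of $\mathcal E_l$. It is at least $\frac34\pi_0$ infinitely often, so $\PP(\mathcal E_l)=1$. The case $l=m$ is the theorem.\qed

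\subsection{Proof of Theorem~\ref{thm:mixed}}

In this proof, constants depend only on the game and on $k$. Best replies to samples from $A$ lie in $A$. Up to relabeling the strategies, there are therefore $M_1,M_2\in\{1,\dots,k\}$ such that
\[
F_1(x)=\PP(\mathrm{Bin}(k,x)\ge M_1),\qquad F_2(x)=\PP(\mathrm{Bin}(k,x)<M_2).
\]
The map $F_1\circ F_2$ decreases strictly from $1$ to $0$, so $x^*$ is unique and interior. We use the Lyapunov function from Appendix C of \citet{AK}, in the form
\[
V(x)=\int_{x_1^*}^{x_1}\big(x_2^*-F_2(z)\big)\,dz+\int_{x_2^*}^{x_2}\big(F_1(z)-x_1^*\big)\,dz .
\]
With $f(x)=(F_1(x_2)-x_1,\ F_2(x_1)-x_2)$, the cross terms cancel and
\begin{align*}
\nabla V(x)\cdot f(x)&=-\big(x_2^*-F_2(x_1)\big)(x_1-x_1^*)-\big(F_1(x_2)-x_1^*\big)(x_2-x_2^*)\\
&\le-c\,\|x-x^*\|^2 .
\end{align*}
The inequality holds on $[0,1]^2$ because $F_1$ and $F_2$ are strictly monotone with nonzero derivatives in $(0,1)$.

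Let $\chi_i(t)$ be the indicator that player $i$ plays her first strategy at date $t$. Then $x(t+1)=x(t)+(1-\beta)(\chi(t)-x(t))$. A draw of player $i$ shows the opponent's first strategy with a probability that is within $\eta$ of $x_{-i}(t)$. Her whole sample lies in $A_{-i}$ except with probability at most $k\,y_{B_m}(t)$. So
\[
\big|\EE[\chi_i(t)\mid\FF_{t-1}]-F_i(x_{-i}(t))\big|\le k\eta+k\,y_{B_m}(t).
\]
By Taylor's formula,
\[
\frac{\EE[V(x(t+1))\mid\FF_{t-1}]-V(x(t))}{1-\beta}\le-c\,\|x(t)-x^*\|^2+C\big(1-\beta+\eta+y_{B_m}(t)\big).
\]
Average over $t<N$. The left side tends to zero almost surely, by the boundedness of $V$ and the law of large numbers for bounded martingale differences. The average of $y_{B_m}(t)$ equals $\sum_jw_j|B_m\cap[-j,N-j)|/N$, which tends to zero by Theorem~\ref{thm:main} and dominated convergence. This proves the bound.\qed

\subsection{Proof of Theorem~\ref{thm:noise}}

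By enlarging $C$ we may assume that $\varepsilon$ is small. Let $N_0$ be the largest $N$ for which the right side of \eqref{eq:tau} is at most $1/2$. As $\varepsilon\to0$, $N_0$ grows faster than any power of $1/\varepsilon$.

First let $N\le N_0$. Divide time into cycles. A cycle begins with a \emph{search}, which lasts until $t_0+1$ consecutive plays in $A$ have occurred within the cycle. We then restart the clock at the first of these plays, and let the cycle end at the corresponding date $\tau$.

Player 1 plays in $A_1$ with conditional probability at least $\ue$ at every date. By \eqref{eq:ignite}, a search therefore has conditional expected length at most $C/\ue$. By \eqref{eq:count}, the rest of the cycle contains at most $C(N^{1-\theta(1-\delta)}+N\varepsilon^{1-\delta})$ plays outside $A$ before date $N$. By \eqref{eq:tau}, each cycle extends beyond date $N$ with conditional probability at least $1/2$. So the $j$th cycle begins before date $N$ with probability at most $2^{1-j}$. Summing over $j$ gives
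\[
N\,\EE\,\Phi_N(A)\le C\big(1/\ue+N^{1-\theta(1-\delta)}+N\varepsilon^{1-\delta}\big),
\]
which is the claim.

For $N>N_0$, split $[0,N)$ into intervals with lengths between $\lfloor N_0/2\rfloor$ and $N_0$. The bound just proved holds after every history, so it applies to each interval. We obtain
\[
\EE\,\Phi_N(A)\le C\big(\varepsilon^{1-\delta}+N_0^{-\theta(1-\delta)}+\varepsilon^{-M}/N_0\big)\le C'\varepsilon^{1-\delta}.\qed
\]

\subsection{Proof of Theorem~\ref{thm:sharp}}

We do not assume (H) here. For $1\le h\le k$, let
\[
Q(h)=\prod_{j\ge1}\PP\big(\mathrm{Bin}(k,T(j+1))<h\big)^2 .
\]
All factors are positive, so $Q(h)>0$ whenever $\sum_jT(j)^h<\infty$. Suppose that a profile has just been played. Then $Q(h)$ is the probability that, at all later dates, each player draws fewer than $h$ dates preceding that play. A player needs at least $R$ contrary observations to leave $a$, and at least $r$ to leave $b$. In the absence of mistakes, a play of $a$ is thus repeated forever with conditional probability at least $Q(R)$, and a play of $b$ with conditional probability at least $Q(r)$.

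(i) Here $\theta\le1$ and $Q(R)>0$. The bound \eqref{eq:seed} holds with $l=1$ and $A^1=\{a\}$, and its right side has infinite sum because $r\theta\le1$. So $a_1$ is played infinitely often. After each such play, the conditional probability that $a$ is eventually played forever is at least $w_1^{2k}w_2^kQ(R)$, by the argument for \eqref{eq:ignite}. L\'evy's zero--one law completes the proof.

(ii) Here $Q(R)\ge Q(r)>0$. All strategies occur in the initial history and all weights are positive, so each of $a$ and $b$ is played at date $0$ with positive probability. It is then repeated forever with positive probability.

(iii) Again $Q(r)>0$. After every history, $b_1$ is played with probability at least $\varepsilon$. By the argument for \eqref{eq:ignite}, the profile $b$ is played within the next three periods with probability at least $c\varepsilon$. Let $n=\lceil1/\varepsilon'\rceil$. Once $b$ is played, it is repeated $n$ more times with conditional probability at least $Q(r)(1-\varepsilon')^{2n}\ge c_1$, where $c_1>0$ does not depend on $\varepsilon$.

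Let $\varepsilon'=\varepsilon$. In any interval of $4n$ periods, with conditional probability at least $c_1(1-(1-c\varepsilon)^n)\ge c_1(1-e^{-c})$, the profile $b$ appears within the first $3n$ periods and is then repeated $n$ times. The expected share of $b$ is therefore bounded below, uniformly in $\varepsilon$.

Let $\varepsilon'=\varepsilon^2$. Divide any interval of $n$ periods into searches for $b$ and runs of $b$. Each search has conditional expected length at most $C/\varepsilon$. Each run lasts to the end of the interval with conditional probability at least $c_1$, so the expected number of searches is at most $1/c_1$. The expected share of periods outside $b$ is thus at most $C/(c_1\varepsilon n)\le C'\varepsilon$.\qed

\begin{thebibliography}{99}

\bibitem[Aurell and Karreskog(2020)]{AK}
Aurell, A., and G. Karreskog (2020). Stochastic stability of a recency weighted sampling dynamic. arXiv:2009.12910.

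\bibitem[Bergin and Lipman(1996)]{BL}
Bergin, J., and B. L. Lipman (1996). Evolution with state-dependent mutations. \emph{Econometrica} 64, 943--956.

\bibitem[Durieu et~al.(2011)]{DST}
Durieu, J., P. Solal, and O. Tercieux (2011). Adaptive learning and $p$-best response sets. \emph{International Journal of Game Theory} 40, 735--747.

\bibitem[Ellison(1993)]{E93}
Ellison, G. (1993). Learning, local interaction, and coordination. \emph{Econometrica} 61, 1047--1071.

\bibitem[Ellison(2000)]{E00}
Ellison, G. (2000). Basins of attraction, long-run stochastic stability, and the speed of step-by-step evolution. \emph{Review of Economic Studies} 67, 17--45.

\bibitem[Gallo and Takahashi(2011)]{GT}
Gallo, S., and D. Y. Takahashi (2011). Attractive regular stochastic chains: perfect simulation and phase transition. arXiv:1110.6530.

\bibitem[Hajek(1988)]{Hajek}
Hajek, B. (1988). Cooling schedules for optimal annealing. \emph{Mathematics of Operations Research} 13, 311--329.

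\bibitem[Hammond and Sheffield(2013)]{HS}
Hammond, A., and S. Sheffield (2013). Power law P\'olya's urn and fractional Brownian motion. \emph{Probability Theory and Related Fields} 157, 691--719.

\bibitem[Kajii and Morris(1997)]{KM}
Kajii, A., and S. Morris (1997). The robustness of equilibria to incomplete information. \emph{Econometrica} 65, 1283--1309.

\bibitem[Kandori et~al.(1993)]{KMR}
Kandori, M., G. J. Mailath, and R. Rob (1993). Learning, mutation, and long run equilibria in games. \emph{Econometrica} 61, 29--56.

\bibitem[Kaniovski and Young(1995)]{KY95}
Kaniovski, Y. M., and H. P. Young (1995). Learning dynamics in games with stochastic perturbations. \emph{Games and Economic Behavior} 11, 330--363.

\bibitem[Koh et~al.(2024)]{KLU}
Koh, A., R. Li, and K. Uzui (2024). Inertial coordination games. arXiv:2409.08145.

\bibitem[Kreindler and Young(2013)]{KY13}
Kreindler, G. E., and H. P. Young (2013). Fast convergence in evolutionary equilibrium selection. \emph{Games and Economic Behavior} 80, 39--67.

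\bibitem[Lee et~al.(2003)]{LSV}
Lee, I. H., A. Szeidl, and A. Valentinyi (2003). Contagion and state dependent mutations. \emph{Advances in Theoretical Economics} 3.

\bibitem[Morris et~al.(1995)]{MRS}
Morris, S., R. Rob, and H. S. Shin (1995). $p$-Dominance and belief potential. \emph{Econometrica} 63, 145--157.

\bibitem[Oyama et~al.(2015)]{OST}
Oyama, D., W. H. Sandholm, and O. Tercieux (2015). Sampling best response dynamics and deterministic equilibrium selection. \emph{Theoretical Economics} 10, 243--281.

\bibitem[Oyama and Tercieux(2009)]{OT}
Oyama, D., and O. Tercieux (2009). Iterated potential and robustness of equilibria. \emph{Journal of Economic Theory} 144, 1726--1769.

\bibitem[Robles(1998)]{Robles}
Robles, J. (1998). Evolution with changing mutation rates. \emph{Journal of Economic Theory} 79, 207--223.

\bibitem[Sandholm(2001)]{S01}
Sandholm, W. H. (2001). Almost global convergence to $p$-dominant equilibrium. \emph{International Journal of Game Theory} 30, 107--116.

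\bibitem[Sandholm and Pauzner(1998)]{SP}
Sandholm, W. H., and A. Pauzner (1998). Evolution, population growth, and history dependence. \emph{Games and Economic Behavior} 22, 84--120.

\bibitem[Tercieux(2006)]{T06}
Tercieux, O. (2006). $p$-Best response set. \emph{Journal of Economic Theory} 131, 45--70.

\bibitem[Williams(1991)]{Williams}
Williams, D. (1991). \emph{Probability with Martingales}. Cambridge University Press.

\bibitem[Young(1993)]{Young}
Young, H. P. (1993). The evolution of conventions. \emph{Econometrica} 61, 57--84.

\end{thebibliography}

\end{document}
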